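\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\thalb}{\tfrac12}
\newcommand{\cA}{\mathcal A}
\newcommand{\ct}{{*\intercal}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\pr}{pr}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{{\rm\theenumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
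\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily The closure of the Penot--Z\u{a}linescu representer:\\
counterexamples and sharp constraint qualifications}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Penot and Z\u{a}linescu constructed an explicit autoconjugate representer for
every maximal monotone operator on a reflexive Banach space whose domain has
closed affine hull. Bauschke, Wang, and Yao suggested that this constraint
qualification might become superfluous once the representer is replaced by its
biconjugate.

We show that this is false in every infinite-dimensional reflexive space, even
for subdifferential operators, and we determine how much of the qualification
must be kept. The answer is given in terms of the energy space of the operator,
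a subspace with a complete norm of its own. The biconjugate is autoconjugate
for all maximal monotone operators with a given energy space if and only if
that space is \emph{closed}. It is autoconjugate for all subdifferential
operators with a given energy space if and only if that space is
\emph{reflexive}. In the nonreflexive case, the counterexamples can be taken to
be subdifferentials of squared norms arbitrarily close to the norm of the
energy space.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation*}
\text{$X$ is a real reflexive Banach space, paired with its dual $X^*$ by
$\scal{\cdot}{\cdot}$.}
\end{equation*}
We write $\Gamma(Y)$ for the proper lower semicontinuous convex functions on a
Banach space $Y$. For a function $H$ on $X\times X^*$, the transposed Fenchel
conjugate is
\begin{equation}
H^\ct\colon (x,x^*)\mapsto\sup_{(y,y^*)\in X\times X^*}
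\scal{x}{y^*}+\scal{y}{x^*}-H(y,y^*).
\end{equation}
The function $H$ is \emph{autoconjugate} if $H^\ct=H$, and it is a
\emph{representer} for $A\colon X\To X^*$ if it agrees with
$\scal{\cdot}{\cdot}$ precisely on $\gra A$. The \emph{Fitzpatrick function} of
$A$ and its conjugate are
\begin{equation}
F_A=\big(\scal{\cdot}{\cdot}+\iota_{\gra A}\big)^\ct
\quad\text{and}\quad P_A=F_A^\ct .
\end{equation}

\begin{fact}\label{f:Fitz}{\rm (See \cite{FIT,Penot}.)}
Let $A\colon X\To X^*$ be maximal monotone. Then $F_A$ and $P_A$ are
representers for $A$ in $\Gamma(X\times X^*)$, and
$\scal{\cdot}{\cdot}\le F_A\le P_A$. If $A=\partial f$ with $f\in\Gamma(X)$,
then $F_A\le f\oplus f^*\le P_A$.
\end{fact}

Autoconjugate representers exist by nonconstructive arguments of Penot
\cite{Penot} and Svaiter \cite{Sv}. The earliest explicit formula averages
$F_A$ and $P_A$ in the second variable:
\begin{equation}\label{e:PZ}
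\cA_A\colon(x,x^*)\mapsto\inf_{y^*\in X^*}
\thalb F_A(x,x^*+y^*)+\thalb P_A(x,x^*-y^*).
\end{equation}

\begin{fact}[Penot--Z\u{a}linescu]\label{f:PZ}
{\rm (See \cite{PZ}, or \cite[Fact~1.6]{BWY}.)}
If $A\colon X\To X^*$ is maximal monotone and $\aff\dom A$ is closed, then
$\cA_A$ is an autoconjugate representer for $A$.
\end{fact}

Bauschke and Wang \cite{BW} later found a formula, based on the proximal
average, that needs no constraint qualification. The two constructions were
compared by Bauschke, Wang, and Yao \cite{BWY}. They gave a discontinuous
symmetric linear operator for which $\cA_A$ is not lower semicontinuous, and
they showed that for such operators this is the only defect.

\begin{fact}[Bauschke--Wang--Yao]\label{f:BWY}
{\rm (See \cite[Theorem~6.4]{BWY}.)}
Let $B\colon X^*\to X$ be continuous, linear, symmetric, monotone, and
one-to-one, and let $A=B^{-1}$. Then $\cA_A^{**}$ is an autoconjugate
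representer for $A$.
\end{fact}

This led them to ask whether $\cA_A^{**}$ is an autoconjugate representer for
\emph{every} maximal monotone $A$ \cite[Remark~6.6(ii)]{BWY}. It is always a
representer, since
$F_A\le\cA_A^{**}\le\scal{\cdot}{\cdot}+\iota_{\gra A}$; the issue is
autoconjugacy. We answer the question negatively, and we find out how far
Facts~\ref{f:PZ} and~\ref{f:BWY} extend. The following notion is suited to
this purpose.

\begin{definition}
Let $\pr\colon(x,x^*)\mapsto x$. The \emph{energy space} of a maximal monotone
operator $A\colon X\To X^*$ is
\begin{equation}
V_A=\spa\big(\pr\dom F_A-\pr\dom F_A\big).
\end{equation}
A \emph{disk} is a nonempty, closed, bounded, symmetric, convex subset of $X$.
A subspace $V$ of $X$ is \emph{disked} if it is the span of a disk. A norm on
$V$ is \emph{admissible} if its closed unit ball is a disk.
\end{definition}

Every energy space is disked, and all admissible norms on a disked subspace
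are complete and equivalent. Hence it makes sense to ask whether a disked
subspace is \emph{reflexive}. For $f\in\Gamma(X)$ we have
$V_{\partial f}=\spa(\dom f-\dom f)$, and the hypothesis of Fact~\ref{f:PZ}
holds exactly when $V_A$ is closed. These statements are verified in
Section~\ref{s:aux}. Norms on $V$ are extended by $+\infty$ to
$X\smallsetminus V$.

\begin{theorem}[main result]\label{t:main}
Let $V$ be a disked subspace of $X$.
\begin{enumerate}
\item\label{t:main:i} The function $\cA_A^{**}$ is autoconjugate for every
maximal monotone $A\colon X\To X^*$ with $V_A=V$ if and only if $V$ is closed
in $X$.
\item\label{t:main:ii} The function $\cA_{\partial f}^{**}$ is autoconjugate
for every $f\in\Gamma(X)$ with $V_{\partial f}=V$ if and only if $V$ is
reflexive. This equivalence persists if $f$ ranges only over the functions
$\thalb\|\cdot\|_V^2$, where $\|\cdot\|_V$ is an admissible norm on $V$.
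\end{enumerate}
\end{theorem}

By \ref{t:main:i}, no condition on the energy space that is weaker than the
one of Penot and Z\u{a}linescu will do, even after passing to the biconjugate.
By \ref{t:main:ii}, Fact~\ref{f:BWY} extends to a large class of nonlinear
operators, and the boundary of that class is visible inside a Hilbert space.
For instance, let $X=L^2[0,1]$. Then $\cA_{\partial f}^{**}$ is autoconjugate
whenever $\dom f-\dom f$ spans $W^{1,p}$ with $1<p<\infty$, or $L^p$ with
$2\le p<\infty$. It fails to be so for some squared norms on $L^\infty$ and on
$BV$.

To our knowledge, the question of \cite{BWY} has not been answered before. The
closest earlier work is of two kinds. First, the inverse Volterra operator was
used in \cite{BWY2} to show that the formula for the Fitzpatrick function of a
sum needs a constraint qualification. That operator also settles the present
question (Example~\ref{ex:Volterra}), and it is the model for our proof of
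\ref{t:main:i}. Secondly, when the \emph{ambient} space is nonreflexive, the
representer of \cite{BW} need not be autoconjugate \cite[Example~4.12]{ABMY}.
In contrast, our ambient space is always reflexive. The proof of
\ref{t:main:ii} uses a variant of the triangular sequences by which James
\cite{James} characterized nonreflexivity.

Section~\ref{s:aux} collects the tools. The positive half of
Theorem~\ref{t:main}\ref{t:main:ii} is proved in Section~\ref{s:refl}, and
nonclosed energy spaces are treated in Section~\ref{s:nonclosed}.
Section~\ref{s:model} presents an explicit subdifferential counterexample on
$\RR\times\ell_2$. In Section~\ref{s:nonrefl}, this example is carried over to
an arbitrary nonreflexive energy space, which completes the proof.

For standard results of Convex Analysis we refer to \cite{Zal}. The symbol
$\iota_C$ denotes the indicator function of $C$, $g'(z;h)$ is a directional
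derivative, $\weakly$ stands for weak convergence, and $\NN=\{1,2,\ldots\}$.

\section{Auxiliary Results}\label{s:aux}

Let $V$ be the span of a disk $D$. We denote the gauge of $D$ by
$\|\cdot\|_V$, and we set
\begin{equation}
\sigma\colon X^*\to\RR\colon y^*\mapsto\sup\scal{D}{y^*}.
\end{equation}
Since $D$ is complete and bounded, $(V,\|\cdot\|_V)$ is a Banach space that
embeds continuously in $X$. By the Bipolar Theorem,
\begin{equation}\label{e:bipolar}
(\forall x\in X)\quad\|x\|_V=\sup\menge{\scal{x}{y^*}}{\sigma(y^*)\le1}.
\end{equation}
As $X$ is reflexive, $V$ is thus the dual of the normed space
$(X^*/\ker\sigma,\sigma)$. If $C\subseteq V$ is nonempty, convex, closed in
$X$, and bounded in $X$, then $\conv(C\cup-C)$ is a disk. Applying the Closed
Graph Theorem to the inclusion of its span in $V$, we see that
\begin{equation}\label{e:bdd}
\text{every closed bounded convex subset of $X$ lying in $V$ is bounded in $V$.}
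\end{equation}
In particular, any two admissible norms on $V$ are equivalent.

\begin{fact}[Simons--Z\u{a}linescu]\label{f:SZ}
{\rm (See \cite{SZ} or \cite{Si}.)}
Let $A_1,A_2\colon X\To X^*$ be maximal monotone. If
$\bigcup_{\lambda>0}\lambda(\pr\dom F_{A_1}-\pr\dom F_{A_2})$ is a closed
subspace, then $A_1+A_2$ is maximal monotone; in particular,
$\dom A_1\cap\dom A_2\neq\varnothing$.
\end{fact}

The second assertion below is a routine consequence of Fact~\ref{f:SZ}.

\begin{proposition}\label{p:VA}
Let $A\colon X\To X^*$ be maximal monotone. Then $V_A$ is disked. It is closed
if and only if $\aff\dom A$ is closed, in which case $\cA_A=\cA_A^{**}$ is
autoconjugate.
\end{proposition}
\begin{proof}
Fix $z_0\in\dom F_A$ and let
$C=\pr\menge{z}{F_A(z)\le F_A(z_0)+1,\ \|z-z_0\|\le1}$. This set is convex and
weakly compact, so $C-C$ is a disk. It spans $V_A$, because every segment from
$z_0$ to a point of $\dom F_A$ starts inside the set being projected.

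Suppose that $V_A$ is closed. Set $E=\pr\dom F_A-\pr\dom F_A$ and take
$x\in\thalb E$. Then $\thalb E\subseteq E-x\subseteq V_A$, so
Fact~\ref{f:SZ} applies to $A$ and $A(\cdot-x)$. Hence
$\thalb E\subseteq\dom A-\dom A\subseteq E$, and $\aff\dom A$ is a translate of
$V_A$.

Conversely, let $y^*$ annihilate $\dom A-\dom A$ and let $a\in\dom A$. By
maximality, $Aa+\RR y^*=Aa$, so $F_A(x,x^*)<+\infty$ forces
$\scal{x-a}{y^*}=0$. Thus $\dom A\subseteq\pr\dom F_A\subseteq
\overline{\aff}\dom A$, and $V_A$ is closed whenever $\aff\dom A$ is. The last
statement is Fact~\ref{f:PZ}.
\end{proof}

In \eqref{e:PZ}, the functions $F_A$ and $P_A$ share their first argument. The
conjugate of $\cA_A$ is obtained by requiring this only in the limit.

\begin{proposition}\label{p:seq}
Let $A\colon X\To X^*$ be maximal monotone and let $(x,x^*)\in X\times X^*$. If
\begin{equation}\label{e:seq}
u_n\weakly x,\quad p_n\weakly x,\quad\text{and}\quad u_n^*+p_n^*\weakly2x^*,
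\end{equation}
then
\begin{equation}\label{e:seq2}
\cA_A^\ct(x,x^*)\le\varliminf\big(\thalb F_A(u_n,u_n^*)+\thalb
P_A(p_n,p_n^*)\big).
\end{equation}
Moreover, there are sequences for which \eqref{e:seq} holds with norm
convergence and for which the right side of \eqref{e:seq2} is a limit equal to
the left side.
\end{proposition}
\begin{proof}
Consider the convex function
\begin{equation*}
\Phi\colon(u,p,x^*)\mapsto\inf_{u^*+p^*=2x^*}\thalb F_A(u,u^*)+\thalb P_A(p,p^*)
\end{equation*}
on $X\times X\times X^*$. Its conjugate satisfies
$\Phi^*(\thalb y_1^*,\thalb y_2^*,y)=\thalb P_A(y,y_1^*)+\thalb F_A(y,y_2^*)$,
which is finite when $y_1^*=y_2^*\in Ay$. Hence $\Phi^{**}$ is the lower
semicontinuous hull of $\Phi$, and it is weakly lower semicontinuous. Both
assertions now follow from
\begin{equation*}
\Phi^{**}(x,x,x^*)=\sup_{y,y_1^*,y_2^*}\thalb\scal{x}{y_1^*+y_2^*}+\scal{y}{x^*}
-\thalb P_A(y,y_1^*)-\thalb F_A(y,y_2^*)=\cA_A^\ct(x,x^*).\qedhere
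\end{equation*}
\end{proof}

If $\cA_A^{**}$ is autoconjugate, then it equals $\cA_A^\ct$, and the
Fenchel--Young inequality gives
\begin{equation}\label{e:test}
\cA_A^\ct(x,x^*)+\cA_A^\ct(y,y^*)\ge\scal{x}{y^*}+\scal{y}{x^*}
\quad\text{for all }(x,x^*),(y,y^*)\in X\times X^*.
\end{equation}
Each of our counterexamples violates \eqref{e:test}.

The next result describes $F_{\partial f}$ without reference to subgradients.
Its inequality is modelled on one satisfied by self-concordant barriers
\cite[Section~2.3]{NN}.

\begin{proposition}\label{p:radial}
Let $f\in\Gamma(X)$, $(x,x^*)\in X\times X^*$, and $\lambda\ge0$. Then
$F_{\partial f}(x,x^*)\le\scal{x}{x^*}+\lambda$ if and only if
\begin{equation}\label{e:radial}
(\forall a\in\dom f)(\forall s\in\left]0,1\right[)\quad
f\big(a+s(x-a)\big)\le f(a)+s\scal{x-a}{x^*}-\lambda\ln(1-s).
\end{equation}
Consequently, $V_{\partial f}=\spa(\dom f-\dom f)$.
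\end{proposition}
\begin{proof}
After replacing $f$ by $f(\cdot+x)-\scal{\cdot}{x^*}$, we may assume that
$(x,x^*)=(0,0)$. The first condition then reads
\begin{equation}\label{e:radial2}
\big(\forall(a,a^*)\in\gra\partial f\big)\quad\scal{a}{a^*}\ge-\lambda.
\end{equation}
If \eqref{e:radial} holds and $a^*\in\partial f(a)$, then
$-s\scal{a}{a^*}\le f((1-s)a)-f(a)\le-\lambda\ln(1-s)$. Dividing by $s$ and
letting $s\downarrow0$ gives \eqref{e:radial2}.

Now assume \eqref{e:radial2}. The infimal convolutions
$f_k=f\,\Box\,k\|\cdot\|^2$ are continuous, convex, and exact, and they
increase pointwise to $f$. If $a^*\in\partial f_k(a)$, then there is $b$ with
$a^*\in\partial f(b)\cap\partial(k\|\cdot\|^2)(a-b)$; hence
$\scal{a}{a^*}\ge\scal{b}{a^*}\ge-\lambda$. Therefore, for each $a\in X$, the
convex function $r\mapsto f_k(ra)$ has a subgradient $\ge-\lambda/r$ at every
$r>0$. Integration over $[1-s,1]$ yields
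$f_k((1-s)a)\le f_k(a)-\lambda\ln(1-s)$. Let $k\to\infty$ to obtain
\eqref{e:radial}.

Finally, Fact~\ref{f:Fitz} and \eqref{e:radial} with $s=\thalb$ show that
$\dom f\subseteq\pr\dom F_{\partial f}\subseteq2\dom f-a$ for each
$a\in\dom f$.
\end{proof}

\section{Reflexive Energy Spaces}\label{s:refl}

For subdifferentials, we shall see that closing $\cA_{\partial f}$ amounts to
carrying out the construction \eqref{e:PZ} in the energy space, where the
constraint qualification holds automatically.

\begin{theorem}\label{t:refl}
Let $f\in\Gamma(X)$ be such that $V=V_{\partial f}$ is reflexive. Then
$\cA_{\partial f}^{**}$ is an autoconjugate representer for $\partial f$.
If $f\ge f(0)=0$, then
\begin{equation}\label{e:formula}
\cA_{\partial f}^{**}(x,x^*)=
\begin{cases}
\cA_{\partial(f|_V)}(x,x^*|_V),&\text{if $x\in V$;}\\
+\infty,&\text{otherwise,}
\end{cases}
\end{equation}
where $\cA_{\partial(f|_V)}$ is formed in $V\times V^*$.
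\end{theorem}
\begin{proof}
Translating $\gra A$ translates $H-\scal{\cdot}{\cdot}$ by the same vector when
$H$ is any of $F_A$, $P_A$, $\cA_A$, $\cA_A^\ct$, $\cA_A^{**}$. So we may
assume that $f\ge f(0)=0$. Then $V=\spa\dom f$ and $f^*\ge0$.

Write $F,P,\cA$ for the functions on $X\times X^*$ associated with
$\partial f$, and $\widetilde F,\widetilde P,\widetilde\cA$ for those on
$V\times V^*$ associated with $\partial(f|_V)$. They are all nonnegative, as
$0\in\partial f(0)$. Propositions~\ref{p:VA} and~\ref{p:radial}, applied in the
reflexive space $V$, show that $\widetilde\cA$ is autoconjugate. Given a
function $H$ on $V\times V^*$, define $H^\flat$ on $X\times X^*$ by
$H^\flat(x,x^*)=H(x,x^*|_V)$ if $x\in V$, and $H^\flat(x,x^*)=+\infty$
otherwise.

By \eqref{e:bdd}, the set $C=\menge{v\in X}{\|v\|\le1,\ f(v)\le1}$ is bounded
in $V$. Since $v/(1+\|v\|+f(v))\in C$ for $v\in\dom f$, there is $\kappa>0$
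such that
\begin{equation}\label{e:coer}
(\forall v\in X)\quad\|v\|_V\le\kappa\big(1+\|v\|+f(v)\big).
\end{equation}
Let $0<s\le\thalb$. Then $s\le-\ln(1-s)\le s+s^2\le1$. Hence
Proposition~\ref{p:radial}, applied in $V$ with $a=0$, gives
\begin{equation}\label{e:key}
\big(\forall(v,v^*)\in V\times V^*\big)\quad
f(sv)\le\widetilde F(v,v^*)+s^2\max\{0,-\scal{v}{v^*}\}.
\end{equation}

\emph{Claim~1:} If $H\in\Gamma(V\times V^*)$ and $H^\ct\ge\widetilde F$, then
$(H^\flat)^\ct=(H^\ct)^\flat$.\\
Extend $H^\ct$ by $+\infty$ to a function $G$ on $X\times V^*$. We show first
that $G$ is lower semicontinuous. Let $(v_n,v_n^*)\to(x,v^*)$ in $X\times V^*$
with $G(v_n,v_n^*)\le\alpha<+\infty$. Let $M$ be a common upper bound for
$\alpha$, $\|v_n\|$, and $\|v_n^*\|_{V^*}$. By \eqref{e:coer} and
\eqref{e:key},
\begin{equation*}
s\|v_n\|_V\le\kappa\big(1+2M+s^2M\|v_n\|_V\big).
\end{equation*}
Taking $s$ so small that $\kappa sM\le\thalb$, we find that $(v_n)$ is bounded
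in $V$. As $V$ is reflexive, $x\in V$ and $v_n\weakly x$ in $V$. Hence
$G(x,v^*)\le\alpha$, as desired.

The conjugate of $G$ at $(y^*,y)\in X^*\times V$ is $H(y,y^*|_V)$. Since
$G=G^{**}$, we conclude that
\begin{equation*}
(H^\ct)^\flat(x,x^*)=G(x,x^*|_V)=\sup_{(y,y^*)\in V\times X^*}
\scal{x}{y^*}+\scal{y}{x^*}-H(y,y^*|_V)=(H^\flat)^\ct(x,x^*).
\end{equation*}

\emph{Claim~2:} $F=\widetilde F^\flat$, $P=\widetilde P^\flat$, and
$\widetilde\cA^\flat$ is autoconjugate.\\
We have $\pr\dom F\subseteq V$. For $x\in V$, condition \eqref{e:radial} for
$f$ at $(x,x^*)$ is identical to condition \eqref{e:radial} for $f|_V$ at
$(x,x^*|_V)$. Hence $F=\widetilde F^\flat$. The other two statements are
Claim~1 for $H=\widetilde F$ and $H=\widetilde\cA$, respectively.

\emph{Claim~3:} $\cA^\ct=\widetilde\cA^\flat$.\\
By Claim~2 and \eqref{e:PZ}, $\cA\ge\widetilde\cA^\flat$; thus
$\cA^\ct\le\widetilde\cA^\flat$. For the reverse inequality, suppose that
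$\cA^\ct(x,x^*)<+\infty$, and take the norm convergent sequences provided by
Proposition~\ref{p:seq}. After discarding finitely many terms, we may choose
$M$ with
\begin{equation*}
F(u_n,u_n^*)\le M,\quad f(p_n)+f^*(p_n^*)\le P(p_n,p_n^*)\le M,\quad
|\scal{u_n}{u_n^*+p_n^*}|\le M.
\end{equation*}
By \eqref{e:coer}, $(p_n)$ is bounded in $V$. Next, $u_n\in V$, and the
Fenchel--Young inequality gives
\begin{equation*}
-\scal{u_n}{u_n^*}\le\scal{u_n}{p_n^*}+M\le2f(\thalb u_n)+2f^*(p_n^*)+M
\le2f(\thalb u_n)+3M.
\end{equation*}
Now \eqref{e:key} with $s=\thalb$ shows that $f(\thalb u_n)$ is finite and that
$f(\thalb u_n)\le\thalb f(\thalb u_n)+\tfrac74M$. So $(u_n)$ is bounded in $V$
as well. Consequently, $x\in V$, and both $(u_n)$ and $(p_n)$ converge weakly
to $x$ in $V$. Furthermore, $(u_n^*+p_n^*)|_V\to2x^*|_V$ in $V^*$. Using
Proposition~\ref{p:seq} in $V$ and Claim~2, we obtain
\begin{equation*}
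\widetilde\cA(x,x^*|_V)=\widetilde\cA^\ct(x,x^*|_V)
\le\lim\big(\thalb F(u_n,u_n^*)+\thalb P(p_n,p_n^*)\big)=\cA^\ct(x,x^*).
\end{equation*}

Claims~2 and~3 show that $\cA^{**}=\widetilde\cA^\flat$ and that this function
is autoconjugate.
\end{proof}

\section{Nonclosed Energy Spaces}\label{s:nonclosed}

We begin by isolating the relevant feature of the Volterra operator.

\begin{proposition}\label{p:Volterra}
Let $T\colon X^*\to X$ be continuous and linear, let $e\in X$, and let
$(b_n^*)_{n\ge0}$ be a sequence in $X^*$ such that
\begin{equation}
T+T^*=2\scal{e}{\cdot}e,\quad\scal{e}{b_n^*}\equiv1,\quad\text{and}\quad
T^*b_n^*\to0.
\end{equation}
Let $\rho\colon X^*\to\left[0,+\infty\right[$ be continuous, convex, and zero
at all the points $\pm b_n^*\pm b_0^*$. Then $A=(T+\partial\rho)^{-1}$ is
maximal monotone, and $\cA_A^{**}$ is not autoconjugate.
\end{proposition}
\begin{proof}
Note that $\scal{Ty^*}{y^*}=\scal{e}{y^*}^2$. Both $T$ and $\partial\rho$ are
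maximal monotone with full domain, so $A$ is maximal monotone. If
$\rho(y^*)=0$, then $(Ty^*,y^*)\in\gra A$ and
\begin{equation*}
F_A(-T^*y^*,y^*)=\sup_{a^*\in X^*,\;r\in\partial\rho(a^*)}
\scal{r}{y^*-a^*}-\scal{e}{a^*}^2\le0.
\end{equation*}
Set $u_n^*=-b_n^*-b_0^*$, $u_n=-T^*u_n^*$, $p_n^*=b_n^*-b_0^*$, and
$p_n=Tp_n^*$. Since $\scal{e}{p_n^*}=0$, we have $p_n=-T^*p_n^*$ and
$P_A(p_n,p_n^*)=\scal{p_n}{p_n^*}=0$. Moreover, $F_A(u_n,u_n^*)\le0$, both
$(u_n)$ and $(p_n)$ converge to $T^*b_0^*$, and $u_n^*+p_n^*=-2b_0^*$.
Proposition~\ref{p:seq} yields $\cA_A^\ct(T^*b_0^*,-b_0^*)\le0$. Reversing all
signs gives $\cA_A^\ct(-T^*b_0^*,b_0^*)\le0$. At these two points, the right
side of \eqref{e:test} is $2\scal{T^*b_0^*}{b_0^*}=2$. Hence \eqref{e:test}
fails.
\end{proof}

\begin{example}\label{ex:Volterra}
Let $X=L^2[0,1]$, and let $Ax=\thalb x'$ on
$\menge{x\in W^{1,2}}{x(0)=0}$. Then $\cA_A^{**}$ is not autoconjugate. Indeed,
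Proposition~\ref{p:Volterra} applies with $(Ty)(t)=2\int_0^ty$, $e\equiv1$,
$\rho=0$, and $b_n^*$ equal to $n+1$ on $[0,\tfrac1{n+1}]$ and to $0$
elsewhere.
\end{example}

\begin{theorem}\label{t:nonclosed}
Let $V$ be a disked subspace of $X$ that is not closed. Then there is a maximal
monotone operator $A\colon X\To X^*$ such that $\pr\dom F_A=V$ and $\cA_A^{**}$
is not autoconjugate.
\end{theorem}
\begin{proof}
We first construct $v_k\in V$ and $v_k^*\in X^*$, for $k\ge0$, such that
\begin{equation*}
\scal{v_j}{v_k^*}=\delta_{jk},\quad\|v_k\|_V=1,\quad\|v_k\|\le32^{-k},\quad
\sigma(v_k^*)\le2\cdot3^k.
\end{equation*}
Suppose that this has been done for all indices less than $k$. The norms
$\|\cdot\|$ and $\|\cdot\|_V$ are not equivalent on
$V\cap\bigcap_{j<k}\ker v_j^*$; otherwise this subspace would be closed in $X$,
and so would $V$, in which it has finite codimension. Hence it contains a
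vector $v_k$ with $\|v_k\|_V=1$ and $\|v_k\|\le32^{-k}$. By \eqref{e:bipolar},
there is $y^*$ with $\scal{v_k}{y^*}=1$ and $\sigma(y^*)\le2$. Put
$v_k^*=y^*-\sum_{j<k}\scal{v_j}{y^*}v_j^*$. Then biorthogonality holds, and
$\sigma(v_k^*)\le2+4\sum_{j<k}3^j=2\cdot3^k$.

Now set $e_k=4^kv_k$ and $b_n^*=\sum_{k\le n}4^{-k}v_k^*$. Then
$\|e_k\|_V=4^k$, $\|e_k\|\le8^{-k}$, and $\sigma(b_n^*)\le8$. The series
\begin{equation*}
Sy^*=\sum_{k\ge0}\big(\scal{e_k}{y^*}e_{k+1}-\scal{e_{k+1}}{y^*}e_k\big)
\end{equation*}
converges absolutely in $V$ and defines a continuous linear operator with
$S^*=-S$. The operators $T=\scal{e_0}{\cdot}e_0-S$ and
$T^*=\scal{e_0}{\cdot}e_0+S$ take values in $V$. Since $\scal{e_k}{b_n^*}$ is
$1$ for $k\le n$ and $0$ for $k>n$, the series telescopes to give
$T^*b_n^*=e_n+e_{n+1}\to0$. Thus Proposition~\ref{p:Volterra} applies with
$e=e_0$ and $\rho=(\max\{0,\sigma-16\})^2$.

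It remains to identify $\pr\dom F_A$ for $A=(T+\partial\rho)^{-1}$. Let
$x\in V$. Since $\scal{r}{a^*}\ge\rho(a^*)$ whenever $r\in\partial\rho(a^*)$,
we have
\begin{equation*}
F_A(x,0)\le\sup_{a^*\in X^*}\|x\|_V\,\sigma(a^*)-\rho(a^*)<+\infty.
\end{equation*}
Conversely, let $F_A(x,x^*)<+\infty$. If $\sigma(a^*)\le1$, then
$(Ta^*,a^*)\in\gra A$, and hence
$\scal{x+T^*x^*}{a^*}\le F_A(x,x^*)+1$. By \eqref{e:bipolar},
$x+T^*x^*\in V$. Therefore $x\in V$.
\end{proof}

\section{A Subdifferential Operator on $\RR\times\ell_2$}\label{s:model}

Let $Z=\RR\times c_0$. For $n\in\NN$, let $s_n=(1,\ldots,1,0,0,\ldots)$, with
$n$ ones. Let $d(w)$ be the distance in $\|\cdot\|_\infty$ from $w\in c_0$ to
$K=\conv\menge{s_n}{n\in\NN}$. We work with the continuous convex function
\begin{equation}\label{e:G}
G\colon Z\to\RR\colon(t,w)\mapsto\|w\|_\infty+\max\{|t|,3d(w)\}.
\end{equation}
Equip $Z$ with the norm
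$|(t,w)|=\|w\|_\infty+\max\{|t|,3\|w\|_\infty\}$. Then $G$ is $1$-Lipschitz and
$G(0)=3$. Since $\big|d(w)-\|w\|_\infty\big|\le1$, we also have
$|z|-3\le G(z)\le|z|+3$. It follows that
\begin{equation}\label{e:Gsub}
v\in\partial G(z)\quad\Rightarrow\quad|v|_*\le1\;\text{ and }\;
-3\le\scal{z}{v}-G(z)\le3.
\end{equation}
Furthermore, for every $n\in\NN$,
\begin{equation}\label{e:Gval}
G(t,w)\ge|t|+|w_n|,\quad G(0,s_n)=1,\quad G(0,-s_n)\le7.
\end{equation}
The following estimate drives both remaining counterexamples.

\begin{proposition}\label{p:eight}
Let $\ve\in\{-1,1\}$, $n\in\NN$, and $z=(t,w)\in Z$. Then
\begin{equation}\label{e:eight}
-\ve t-w_n+G'\big(z;(10\ve,-s_n)-z\big)\le8.
\end{equation}
\end{proposition}
\begin{proof}
As $G$ is even in $t$, we may take $\ve=1$. The derivative of
$\|\cdot\|_\infty$ at $w$ in the direction $-s_n-w$ is at most the difference
quotient with step $\tfrac13$, which is $\|2w-s_n\|_\infty-3\|w\|_\infty$. Set
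\begin{equation*}
E(w)=\|2w-s_n\|_\infty-3\|w\|_\infty-w_n.
\end{equation*}
The triangle inequality gives $E\le1$. If $w\in K$, then
$1=w_1\ge w_2\ge\cdots\ge0$, so
$\|2w-s_n\|_\infty=\max\{1,2w_{n+1}\}\le1+w_n$ and $E(w)\le-2$. Since $E$ is
$6$-Lipschitz, we deduce that $E\le-2+6d$ on $c_0$.

The left side of \eqref{e:eight} is at most $E(w)-t+\theta$. Here $\theta$ is
the derivative, in the direction $(10-t,-s_n-w)$, of one of the functions $t$,
$-t$, $3d(w)$ that attains the maximum in \eqref{e:G} at $z$.

\emph{Case~1:} The function is $t$. Then $t\ge3d(w)$ and $\theta=10-t$, so
$E(w)-t+\theta\le8+6d(w)-2t\le8$.

\emph{Case~2:} The function is $-t$. Then $\theta=t-10$, so
$E(w)-t+\theta\le-9$.

\emph{Case~3:} The function is $3d(w)$. Then $-t\le3d(w)$ and
$\theta\le3d(-s_n)-3d(w)\le6-3d(w)$, so $E(w)-t+\theta\le7$.
\end{proof}

\begin{example}\label{ex:model}
Let $X$ be the Hilbert space $\RR\times\ell_2$, and let $f=(G|_X)^*$. Then
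$\cA_{\partial f}^{**}$ is not autoconjugate.
\end{example}
\begin{proof}
Let $\mathsf e_n$ be the $n$th unit vector of $\ell_2$. For $\ve=\pm1$, set
\begin{equation*}
u_n=(-\ve,-\mathsf e_n),\quad u_n^*=(10\ve,-s_n),\quad
p_n=(-\ve,\mathsf e_n),\quad p_n^*=(0,s_n).
\end{equation*}
If $z\in\partial f(v)$, then $v\in\partial(G|_X)(z)$, and so
$\scal{v}{u_n^*-z}\le G'(z;u_n^*-z)$. Hence
$F_{\partial f}(u_n,u_n^*)\le8$ by Proposition~\ref{p:eight}. By
\eqref{e:Gval}, $p_n\in\partial(G|_X)(p_n^*)$; thus
$P_{\partial f}(p_n,p_n^*)=\scal{p_n}{p_n^*}=1$. Since $\mathsf e_n\weakly0$,
Proposition~\ref{p:seq} yields
\begin{equation*}
\cA_{\partial f}^\ct\big((-\ve,0),(5\ve,0)\big)\le\tfrac92
\quad\text{for $\ve=\pm1$}.
\end{equation*}
At these two points, \eqref{e:test} would give $9\ge10$.
\end{proof}

\begin{remark}
The example survives strong convexification. Let $0<\tau<\tfrac16$ and
$g=f+\tfrac\tau2\|\cdot\|^2$. The definition of the Fitzpatrick function gives
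$F_{\partial g}(u,u^*+\tau u)\le F_{\partial f}(u,u^*)+\tau\|u\|^2$. Replace
$u_n^*$ by $u_n^*+\tau u_n$ and $p_n^*$ by $p_n^*+\tau p_n$. As
$\|u_n\|^2=\|p_n\|^2=2$, the inequality \eqref{e:test} would now give
$9+4\tau\ge10-2\tau$, which is false. So $\cA_A^{**}$ can fail to be
autoconjugate when $A^{-1}$ is the Lipschitz continuous gradient of a convex
function on a Hilbert space.
\end{remark}

\section{Nonreflexive Energy Spaces}\label{s:nonrefl}

In this section, $V$ is a nonreflexive disked subspace of $X$, with a fixed
admissible norm $\|\cdot\|_V$ and with $D$ and $\sigma$ as in
Section~\ref{s:aux}. We need James's triangular sequences \cite{James} in a
form adapted to the embedding of $V$ in $X$.

\begin{proposition}\label{p:James}
Let $a\in V$ and $a^*\in X^*$ satisfy $\scal{a}{a^*}=1$. Then there are
sequences $(x_m)_{m\ge0}$ in $V$ and $(x_n^*)_{n\ge0}$ in $X^*$ such that
$\sup\|x_m\|_V<+\infty$, $\sup\sigma(x_n^*)<+\infty$, $x_m\weakly0$ in $X$, and
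\begin{equation}
\scal{x_m}{a^*}=\scal{a}{x_n^*}=0,\qquad
\scal{x_m}{x_n^*}=\begin{cases}1,&\text{if $m\le n$;}\\0,&\text{if $m>n$.}
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
By the Eberlein--\v Smulian Theorem, some bounded sequence $(v_k)$ in $V$ has
no subsequence that converges weakly in $V$. Since $D$ is weakly compact in
$X$, we may pass to a subsequence and subtract a vector of $V$ to arrange that
$v_k\weakly0$ in $X$. After passing to a further subsequence, we find
$\xi\in V^*$ with $\xi(v_k)\to1$. Replacing $\xi$ by $\xi-\xi(a)a^*|_V$, we may
also assume that $\xi(a)=0$.

Suppose that $x_j$ and $x_j^*$ have been chosen for $j<n$, with $\xi(x_j)=1$.
Let $N=V\cap\ker a^*\cap\bigcap_{j<n}\ker x_j^*$. The finitely many functionals
defining $N$ tend to $0$ along $(v_k)$, so the distance in $V$ from $v_k$ to
$N$ tends to $0$. Hence there are $k_n\ge n$ and $x_n\in N$ such that
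$\xi(x_n)=1$ and $\|x_n-v_{k_n}\|_V\le2^{-n}$. Recall that $V$ is the dual of
$(X^*/\ker\sigma,\sigma)$. Helly's Lemma thus provides $x_n^*\in X^*$ that
agrees with $\xi$ on $\spa\{a,x_0,\ldots,x_n\}$ and satisfies
$\sigma(x_n^*)\le\|\xi\|_{V^*}+1$. These sequences have the required
properties.
\end{proof}

We now alter the dual unit ball on two small opposite caps, replacing them by
scaled copies of the graph of $G$.

\begin{theorem}\label{t:nonrefl}
Let $V$ be a nonreflexive disked subspace of $X$ with admissible norm
$\|\cdot\|_V$, and let $\gamma>1$. Then there is an admissible norm
$\|\cdot\|_Q$ on $V$ such that
$\|\cdot\|_Q\le\|\cdot\|_V\le\gamma\|\cdot\|_Q$ and such that
$\cA_{\partial f}^{**}$ is not autoconjugate for $f=\thalb\|\cdot\|_Q^2$.
\end{theorem}
\begin{proof}
Choose $a\in V$ with $1<\|a\|_V<\gamma$. By \eqref{e:bipolar}, there is
$a^*\in X^*$ with $\scal{a}{a^*}=1$ and $\sigma(a^*)<1$. Take $(x_m)$ and
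$(x_n^*)$ from Proposition~\ref{p:James}, set $e=x_0-x_1$ and $e^*=x_0^*$, and
define
\begin{equation*}
L\colon X^*\to Z\colon y^*\mapsto
\big(\scal{e}{y^*},(\scal{x_m}{y^*})_{m\in\NN}\big).
\end{equation*}
Then $|Ly^*|\le\kappa\sigma(y^*)$ for some constant $\kappa$, and
\begin{equation*}
La^*=0,\quad Le^*=(1,0),\quad Lx_n^*=(0,s_n)\quad(n\in\NN).
\end{equation*}
Let $\eta>0$ and $\delta=\eta^2$. Set
$\varphi(y^*)=\scal{a}{y^*}+\delta G(Ly^*/\eta)$ and
\begin{equation}
Q=\menge{y^*\in X^*}{\sigma(y^*)\le1,\ \varphi(y^*)\le1,\ \varphi(-y^*)\le1},
\qquad\|x\|_Q=\sup\scal{x}{Q}.
\end{equation}
For $\ve=\pm1$ and $n\in\NN$, define
\begin{align*}
u_n&=a-\eta(\ve e+x_n),&u_n^*&=a^*+\eta(10\ve e^*-x_n^*),\\
p_n&=a-\eta(\ve e-x_n),&p_n^*&=(1-\delta)a^*+\eta x_n^*.
\end{align*}
We take $\eta$ so small that, for both signs and all $n$,
\begin{equation}\label{e:small}
\delta\le\tfrac1{11},\quad\frac{\|a\|_V+\kappa\eta}{\gamma}+3\delta\le1,\quad
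\sigma(u_n^*)\le1,\quad\sigma(p_n^*)\le1.
\end{equation}
Since $\varphi\le(\|a\|_V+\kappa\eta)\sigma+3\delta$, the closed symmetric
convex set $Q$ lies between $\{\sigma\le1/\gamma\}$ and $\{\sigma\le1\}$. Hence
$\|\cdot\|_Q$ is an admissible norm on $V$ with the stated bounds. Note also
that \eqref{e:Gval} implies
\begin{equation}\label{e:below}
\scal{u_n}{\cdot}\le\varphi\quad\text{and}\quad\scal{p_n}{\cdot}\le\varphi.
\end{equation}

Call $(q,q^*)\in X\times Q$ a \emph{norming pair} if
$\scal{q}{q^*}=\|q\|_Q=1$. The function $f^*$ is half the square of the gauge
of $Q$. Therefore $\gra\partial f$ consists of the positive multiples of
norming pairs, together with the pairs $(0,y^*)$ where $\sigma(y^*)=0$.

\emph{Claim~1:} $P_{\partial f}(p_n,p_n^*)=1$.\\
By \eqref{e:Gval}, $\varphi(p_n^*)=1$ and $\varphi(-p_n^*)\le-1+8\delta$. Thus
$p_n^*\in Q$ by \eqref{e:small}. Moreover, $\scal{p_n}{p_n^*}=1$, and
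$\|p_n\|_Q\le1$ by \eqref{e:below}. So $(p_n,p_n^*)$ is a norming pair, and the
claim follows.

\emph{Claim~2:} Every norming pair $(q,q^*)$ satisfies
$\scal{u_n}{q^*}+\scal{q}{u_n^*}\le2+8\delta+60\delta^2$.\\
The point $q^*$ maximizes $\scal{q}{\cdot}$ over $Q$. The three constraints
defining $Q$ are continuous and convex, and they hold strictly at $0$. Hence
$q$ is a nonnegative combination of subgradients at $q^*$ of the active
constraints. Each such subgradient has a positive pairing with $q^*$, again
because the constraints hold strictly at $0$. So $q$ is a convex combination of
positive multiples of these subgradients, normalized to have pairing $1$ with
$q^*$. It suffices to prove the inequality when $q$ is one of these normalized
vectors.

Write $z=(t,w)=Lq^*/\eta$ and $y=(10\ve,-s_n)$. Then $|y|=11$, and for every
$v\in Z^*$,
\begin{equation}\label{e:pair}
\scal{a+\eta L^*v}{u_n^*}=1+\delta\scal{y}{v}.
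\end{equation}
By \eqref{e:below}, $\scal{u_n}{q^*}\le1$.

\emph{Case~1:} The constraint is $\sigma\le1$. Then $q\in D$, so
$\scal{q}{u_n^*}\le\sigma(u_n^*)\le1$.

\emph{Case~2:} The constraint is $\varphi(-\cdot)\le1$. Then $q$ is a negative
multiple of $a+\eta L^*v$ for some $v\in\partial G(-z)$. By \eqref{e:Gsub},
\eqref{e:small}, and \eqref{e:pair}, $\scal{q}{u_n^*}\le0$.

\emph{Case~3:} The constraint is $\varphi\le1$. Then
$\scal{a}{q^*}=1-\delta G(z)$, and there is $v\in\partial G(z)$ such that
\begin{equation*}
q=\frac{a+\eta L^*v}{1+\delta\beta},\quad\text{where }
\beta=\scal{z}{v}-G(z).
\end{equation*}
Set $\alpha=\scal{y}{v}$. By \eqref{e:Gsub}, $|\alpha|\le11$ and $|\beta|\le3$.
Hence
\begin{equation*}
\scal{q}{u_n^*}=\frac{1+\delta\alpha}{1+\delta\beta}
=1+\delta(\alpha-\beta)-\frac{\delta^2\beta(\alpha-\beta)}{1+\delta\beta}
\le1+\delta\big(\scal{y-z}{v}+G(z)\big)+60\delta^2.
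\end{equation*}
On the other hand, $\scal{u_n}{q^*}=1-\delta G(z)+\delta(-\ve t-w_n)$. Add
these two relations, and use $\scal{y-z}{v}\le G'(z;y-z)$ and
Proposition~\ref{p:eight}. This proves Claim~2.

\emph{Claim~3:} $F_{\partial f}(u_n,u_n^*)\le(1+4\delta+30\delta^2)^2$.\\
Since $u_n\in V$, the pairs $(0,y^*)$ with $\sigma(y^*)=0$ contribute $0$ to
the supremum defining $F_{\partial f}(u_n,u_n^*)$. By Claim~2, a multiple
$r(q,q^*)$ of a norming pair, with $r>0$, contributes at most
$r(2+8\delta+60\delta^2)-r^2$. Maximizing over $r$ gives the claim.

Finally, set $y_\ve=a-\ve\eta e$ and
$y_\ve^*=(1-\thalb\delta)a^*+5\ve\eta e^*$. Then $u_n\weakly y_\ve$,
$p_n\weakly y_\ve$, and $u_n^*+p_n^*=2y_\ve^*$. Proposition~\ref{p:seq} and
Claims~1 and~3 yield
\begin{equation*}
\cA_{\partial f}^\ct(y_1,y_1^*)+\cA_{\partial f}^\ct(y_{-1},y_{-1}^*)
\le1+(1+4\delta+30\delta^2)^2=2+8\delta+O(\delta^2),
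\end{equation*}
whereas $\scal{y_1}{y_{-1}^*}+\scal{y_{-1}}{y_1^*}=2+9\delta$. Therefore
\eqref{e:test} fails when $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Item~\ref{t:main:i} combines Proposition~\ref{p:VA} and
Theorem~\ref{t:nonclosed}. Item~\ref{t:main:ii} combines Theorem~\ref{t:refl}
and Theorem~\ref{t:nonrefl}, because $V_{\partial f}=V$ when $f$ is half the
square of an admissible norm on $V$ (Proposition~\ref{p:radial}).
\end{proof}

\begin{corollary}
The following are equivalent.
\begin{enumerate}
\item $X$ is finite-dimensional.
\item $\cA_A^{**}$ is autoconjugate for every maximal monotone
$A\colon X\To X^*$.
\item $\cA_{\partial f}^{**}$ is autoconjugate for every $f\in\Gamma(X)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Fact~\ref{f:PZ} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is
clear. If $X$ is infinite-dimensional, take a biorthogonal sequence
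$(v_k,v_k^*)$ in $X\times X^*$ with $\|v_k\|\le2^{-k}$. The operator
$\ell_1\to X\colon\lambda\mapsto\sum\lambda_kv_k$ is one-to-one and maps the
closed unit ball onto a compact set. Its range is therefore a disked subspace
isometric to $\ell_1$, and (iii) fails by Theorem~\ref{t:nonrefl}.
\end{proof}

\begin{remark}
We close with three comments.
\begin{enumerate}
\item Theorem~\ref{t:main} concerns the class of all operators with a given
energy space. An individual operator may behave well outside the stated
conditions. For example, if $f=\iota_D$ for a disk $D$, then
$F_{\partial f}=f\oplus f^*$, and so $\cA_{\partial f}=f\oplus f^*$ is
autoconjugate whether or not $\spa D$ is reflexive. We have not decided what
happens for the squares of the usual norms of $\ell_1$, $L^\infty$, or $BV$;
Theorem~\ref{t:nonrefl} only shows that each of these norms is a limit of norms
for which autoconjugacy fails.
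\item In Fact~\ref{f:BWY}, $A=\partial f$, where $f$ is the conjugate of
$y^*\mapsto\thalb\scal{By^*}{y^*}$ and is a quadratic form on its domain. The
admissible norm $(\|\cdot\|^2+2f)^{1/2}$ identifies $\dom f$ with a closed
subspace of the product of $X$ and a Hilbert space. So the energy space is
reflexive, and Theorem~\ref{t:refl} recovers that fact.
\item In the same setting, \cite[Remark~6.6(iii)]{BWY} asks whether
$\dom f\neq\dom A$ whenever $\dom A$ is a proper dense subspace. It is so.
Indeed, suppose that $V=\dom f=\dom A$, with the norm just described. By the
Closed Graph Theorem, $A\colon V\to X^*$ is continuous. Hence
$\|v\|_V^2=\|v\|^2+\scal{v}{Av}\le\|v\|^2+\kappa\|v\|\,\|v\|_V$ for some
constant $\kappa$. The two norms are thus equivalent on $V$, and $\dom A$ is
closed.
\end{enumerate}
\end{remark}

\end{document}
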